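# Unguarded Recursion That Preserves Finite Controllability: A Characterization for MSO-Definable Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

The triangularly-guarded class of tuple-generating dependencies (TGDs) excludes certain recursive joins because they can destroy finite controllability (FC). In this paper we ask which recursions really do so. Call a Datalog program *FC-preserving* if it is FC together with every set of frontier-guarded TGDs whose guards it does not derive. For rules without constants, we show that a program definable in monadic second-order logic (MSO) is FC-preserving if and only if it has no *staircase*, an order-like pattern in its output on a periodic instance. For *triangular programs*, whose stratified linear recursion extends a pair at one end, this holds if and only if every cycle of rules can be run backwards. The latter condition is decidable, and it is PSPACE-complete when each recursive step follows a single non-derived binary atom.

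## 1 Introduction

A database $D$ is often queried together with an ontology, given as a set $\Sigma$ of TGDs. A Boolean conjunctive query (BCQ) is then entailed if it holds in every model of $D\cup\Sigma$, finite or infinite. Entailment is undecidable in general (Beeri and Vardi 1981). Since actual databases are finite, one would like the infinite models to make no difference. When this is so for all databases and queries, $\Sigma$ is *finitely controllable*, and entailment under $\Sigma$ is decidable.

FC is known for inclusion dependencies (Rosati 2011), guarded and frontier-guarded TGDs (Bárány, Gottlob, and Otto 2014; Bárány, ten Cate, and Segoufin 2015), sticky TGDs (Gogacz and Marcinkowski 2017) and shy TGDs (Amendola, Leone, and Manna 2017). It can fail even when the chase has bounded treewidth (Ostropolski-Nalewaja and Thomazo 2026).

Asuncion and Zhang (2018) attribute failures of FC to unguarded *recursive triangular-components*. Roughly, these are recursive joins whose head brings together two variables that share no body atom. Their triangularly-guarded class excludes such components. We ask which of the excluded recursions actually cause harm. Small examples show that the answer is delicate.

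**Example 1.** Consider the rules

$$\begin{aligned}
\sigma:&\quad \mathsf u(X,Y)\to\exists Z\ \mathsf u(Y,Z)\wedge\mathsf t(Y,Z),\\
\rho_1:&\quad \mathsf t(X,Y)\wedge\mathsf u(Y,Z)\to\mathsf t(X,Z),\\
\rho_2:&\quad \mathsf t(X,Y)\wedge\mathsf u(Z,Y)\to\mathsf t(X,Z),\\
\rho_3:&\quad \mathsf t(X,Y)\wedge\mathsf u(W,Y)\wedge\mathsf u(Z,W)\to\mathsf t(X,Z).
\end{aligned}$$

Rule $\rho_1$ is the basic triangle of Asuncion and Zhang. The set $\{\sigma,\rho_1\}$ is not FC: starting from $\mathsf u(a,b)$, every finite model satisfies $\exists X\,\mathsf t(X,X)$, but the chase does not. The program $\{\rho_1,\rho_2\}$ contains the same triangle. Yet we shall see that it is FC together with $\sigma$, and with any frontier-guarded TGDs that do not use $\mathsf t$ as a guard. The program $\{\rho_1,\rho_3\}$ can also move both ways along a $\mathsf u$-path, but it does not have this property.

We characterize the property for all MSO-definable Datalog programs, of any arity and with linear or nonlinear recursion. Such a program preserves FC exactly when it has no staircase, and otherwise linear TGDs already witness the failure (Theorem 4). For triangular programs the criterion becomes a decidable condition on cycles of rules (Theorems 2, 3 and 5). Without MSO-definability the characterization is false (Theorem 6). We use none of the theorems of Asuncion and Zhang.

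The closest earlier results either fix a particular recursion or restrict the query. Amarilli et al. (2018) combine frontier-guarded TGDs with transitive relations outside the guards, over unrestricted models. Danielski and Kieroński (2018) prove the finite model property for unary negation with equivalence relations. Figueira, Figueira, and Pin Baque (2020) classify finitely controllable fragments of conjunctive two-way regular path queries by the shape of the query. Here the query is arbitrary, the other TGDs may read and write the recursive predicates, and the recursion itself is classified. We know of no earlier classification of this kind.

Our proof uses ideas from the finite approximation of free groups. These are the closure of rational sets (Pin and Reutenauer 1991; Ribes and Zalesskii 1993), free extensions of partial isomorphisms (Herwig and Lascar 2000), and above all the acyclic groupoids of Otto (2020). Reversing cycles is a familiar device for finite implication of dependencies (Cosmadakis, Kanellakis, and Vardi 1990).

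Section 2 gives the background. Section 3 introduces staircases and reversible triangles, Section 4 proves the results, and Section 5 concludes.

## 2 Preliminaries

### 2.1 TGDs and programs

An *instance* is a possibly infinite set of atoms over a finite schema, and a *database* is a finite instance. The *frontier* of a TGD is the set of variables shared by its body and head. A TGD is *linear* if its body is a single atom. Sets of TGDs are finite. **Rules and queries contain neither constants nor equality**, and homomorphisms may move any term.

A set $\Sigma$ is FC if, whenever $D\cup\Sigma$ has a model in which a BCQ $Q$ is false, it has a finite one. It suffices to find a finite model $M$ of $\Sigma\cup\{\neg Q\}$ and a homomorphism $h:D\to M$. Adding each term $c$ of $D$ as an indistinguishable twin of $h(c)$ then gives a model containing $D$.

A *program* $\Pi$ is a set of TGDs without existential variables. The predicates in its heads are *derived*, and all other predicates are *base*. We write $\Pi(I)$ for the least superset of $I$ closed under $\Pi$. Every atom of $\Pi(I)$ is derived from finitely many atoms of $I$, and every homomorphism $I\to I'$ is also a homomorphism $\Pi(I)\to\Pi(I')$.

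A program is *MSO-definable* if for each derived predicate $t$ there is an MSO formula that defines the $t$-atoms of $\Pi(I)$ in every finite instance $I$ over the predicates of $\Pi$. Here $I$ may already contain derived atoms. Transitivity is an example, and so is nested monadic recursion with parameters (Rudolph and Krötzsch 2013).

### 2.2 Pieces and their behaviours

A *piece* $(I,\bar a)$ is an instance with a *boundary* tuple $\bar a$, whose terms need not occur in $I$. If two pieces have boundaries with the same equality pattern, $I\oplus I'$ denotes their disjoint union with the boundaries identified.

Let $q$ be a union of BCQs. The *$q$-behaviour* of $(I,\bar a)$ is the class of finite pieces $I'$ with $\Pi(I\oplus I')\models q$. Two pieces are *$q$-equivalent* if they have the same equality pattern and the same behaviour.

Suppose a part of an instance meets the rest only in its boundary. Replacing it by a $q$-equivalent piece does not affect whether $\Pi$ derives $q$. This holds even if the rest is infinite, since derivations are finite. Likewise, such a replacement inside a larger piece preserves its behaviour, provided the part's non-boundary terms avoid the larger boundary.

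**Lemma 1 (Finitely many behaviours).** *Let $\Pi$ be MSO-definable. For each $q$ and $k$, the pieces with boundary length $k$ fall into finitely many $q$-equivalence classes. A bound on their number is computable from $q$, $k$ and the defining formulas. Every piece is $q$-equivalent to a finite subpiece, and hence to every piece in between.*

*Proof.* On finite instances, $\Pi(I)\models q$ is expressed by an MSO sentence, say of quantifier rank $m$. The rank-$m$ type of $I\oplus I'$ is determined by the rank-$m$ types of the two pieces (see Courcelle 1990). This gives the bound for finite pieces. The behaviour of an infinite piece is the directed union of the behaviours of its finite subpieces, so it equals one of them. □

For a predicate $t$ of arity $r$, take fresh unary predicates $\mathsf m_1,\dots,\mathsf m_r$ and put
$$q_t=\exists\bar X\ t(\bar X)\wedge\mathsf m_1(X_1)\wedge\dots\wedge\mathsf m_r(X_r).$$
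Then $t(\bar c)\in\Pi(I)$ iff $\Pi$ derives $q_t$ once $\bar c$ is *marked*, that is, once the atoms $\mathsf m_i(c_i)$ are added to $I$.

### 2.3 Free groups and coset cycles

Let $F$ be the free group on a finite alphabet $E$. A subset of $F$ is *rational* if it is the image of a regular language over $E\cup E^{-1}$. By a *coset* we mean a set $Hw$, where $H$ is a finitely generated subgroup and $w\in F$. In particular, singletons are cosets. We use two classical facts.

- A rational subgroup of $F$ is finitely generated (Anisimov and Seifert 1975).
- Every coset consists of the group elements read along the walks between two fixed vertices of a finite $E$-labelled graph in which each letter acts as a partial injection (Stallings 1983).

Graphs may have loops and multiple edges, and walks may traverse edges in either direction. Let $C\to B$ be a covering of graphs and $\alpha$ a set of edges of $B$. An *$\alpha$-walk* in $C$ is a walk whose projection uses only edges of $\alpha$. The *component* $[v]_\alpha$ is the set of vertices reached from $v$ by $\alpha$-walks. A *coset cycle* of length $n\ge2$ is a sequence $(v_i,\alpha_i)_{i\in\mathbb Z/n}$ such that, for all $i$,
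$$v_{i+1}\in[v_i]_{\alpha_i}\qquad\text{and}\qquad[v_i]_{\alpha_{i-1}\cap\alpha_i}\cap[v_{i+1}]_{\alpha_i\cap\alpha_{i+1}}=\emptyset .$$

**Theorem 1 (Otto 2020, Sections 8–9).** *For every $N\ge2$, every finite connected graph $B$ has a finite connected covering with no coset cycle of length at most $N$.*

Otto states this as the existence of a finite $N$-acyclic groupoid generated by the edges of $B$. The covering is a connected component of the Cayley graph of that groupoid.

## 3 Staircases and Reversible Triangles

We first fix the property to be characterized. The restriction on guards follows Amarilli et al. (2018).

**Definition 1 (FC-preserving programs).** A TGD is *base-guarded* for $\Pi$ if it has at most one frontier variable, or if some body atom with a base predicate contains its whole frontier. The program $\Pi$ is *FC-preserving* if $\Pi\cup\Gamma$ is FC for every set $\Gamma$ of base-guarded TGDs.

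Apart from the guards, the rules of $\Gamma$ may use derived predicates anywhere, including their heads.

### 3.1 Staircases

**Definition 2 (Staircase).** A *periodic instance* is a pair $(J,g)$, where $g$ is an automorphism of the instance $J$ with finitely many orbits on its atoms. A *staircase* of $\Pi$ consists of a periodic instance and an atom $t(\bar a,\bar b)$ over its terms such that
$$t(\bar a,g^n\bar b)\in\Pi(J)\ \text{ for all }n\ge1,\qquad t(\bar a,\bar b)\notin\Pi(J).$$
The argument positions may be divided between $\bar a$ and $\bar b$ in any way.

Thus $t(g^i\bar a,g^j\bar b)$ holds when $i<j$ and fails when $i=j$. No two of the tuples $g^i(\bar a\bar b)$ can be merged without creating a missing atom. This is a version, for tuples, of the non-interchangeable nulls of Asuncion and Zhang.

**Example 2.** Let $J=\{\mathsf t(i,i+1),\mathsf u(i,i+1)\mid i\in\mathbb Z\}$ and $g(i)=i+1$. Rule $\rho_1$ yields $\mathsf t(0,n)$ exactly for $n\ge1$. So $\{\rho_1\}$ has a staircase.

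**Lemma 2.** *The predicate of a staircase is derived.*

*Proof.* Let $t$ be base, and suppose $t(\bar a,g^n\bar b)\in J$ for all $n\ge1$. Two of these atoms lie in the same orbit, so $g^p\bar a=\bar a$ and $g^{p+n}\bar b=g^{n'}\bar b$ for some $p$ and some $n<n'$. If $p=0$, then $t(\bar a,\bar b)$ is the atom $t(\bar a,g^{n'-n}\bar b)$. Otherwise it is the image of $t(\bar a,g^{|p|}\bar b)$ under $g^{-|p|}$. In both cases it belongs to $J$. □

### 3.2 Triangular programs

In a recursive triangular-component, one variable $X$ is retained while its partner changes. The following programs have this form.

**Definition 3 (Triangular programs).** A program is *triangular* if its derived predicates are binary and carry positive integer ranks, and each rule has one of the forms
$$\psi\to t(X,Z)\quad\text{(entry rule)},\qquad t(X,Y)\wedge\varphi(Y,Z)\to t'(X,Z)\quad\text{(recursive rule)}.$$
Base predicates have rank $0$, and $t$ and $t'$ have equal rank. The conjunctions $\psi$ and $\varphi$ use only predicates of smaller rank and may have further variables. In a recursive rule, $X$ differs from $Y$ and $Z$ and does not occur in $\varphi$.

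The program is *simple* if every $\varphi$ is a single base atom $r(Y,Z)$ or $r(Z,Y)$ with $Y\ne Z$.

The *step graph* of an instance $I$ has nodes $(t,y)$, where $t$ is derived and $y$ is a term. Each recursive rule gives an edge $(t,y)\to(t',z)$ whenever $\varphi(y,z)$ has a match in $\Pi(I)$. A node $(t,y)$ is a *start node for $a$* if $t(a,y)$ belongs to $I$ or is produced by an entry rule. Then $t'(a,z)\in\Pi(I)$ iff $(t',z)$ is reachable from a start node for $a$. By induction on rank, triangular programs are effectively MSO-definable.

A *cycle at $t$* is a nonempty sequence of recursive rules leading from $t$ back to $t$, with repetitions allowed. Unfolding it with fresh variables gives a rule $t(X,Y)\wedge\varphi(Y,Z)\to t(X,Z)$. We disregard cycles in which $Y$ and $Z$ are the same variable.

**Definition 4 (Reversibility).** For a cycle as above, let
$$\varphi^{\mathbb Z}=\bigcup_{i\in\mathbb Z}\varphi(y_i,y_{i+1}),$$
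with the other variables of the copies kept distinct. The cycle is *reversible* if $(t,y_0)$ reaches $(t,y_{-1})$ in the step graph of $\varphi^{\mathbb Z}$. A triangular program is *reversible* if all its cycles are.

Equivalently, $\Pi$ derives $t(a,y_{-1})$ from $\varphi^{\mathbb Z}\cup\{t(a,y_0)\}$, where $a$ is a fresh term.

**Example 3.** The program $\{\rho_1,\rho_2\}$ has symmetric step graphs, so it is reversible. In $\{\rho_1,\rho_3\}$ both one-rule cycles are reversible, but the cycle $\rho_1\rho_3$ is not. Its instance $\varphi^{\mathbb Z}$ consists of the atoms $\mathsf u(y_i,p_i)$, $\mathsf u(w_i,p_i)$ and $\mathsf u(y_{i+1},w_i)$. From $y_0$ one reaches only the terms $y_i$, $p_{i-1}$ and $w_{i-1}$ with $i\ge0$.

## 4 Main Results

We first show how to test reversibility. We then characterize the FC-preserving MSO-definable programs, and finally connect the two notions.

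**Theorem 2 (Decidable reversibility).** *It is decidable whether a triangular program is reversible.*

*Proof.* Let $\delta$ be the number of derived predicates, and fix one of them, $t$. Let $\beta$ bound the number of $q_t$-equivalence classes of pieces with boundary length at most $2$.

A cycle at $t$ is reversible iff $q_t$ is derived from $\varphi^{\mathbb Z}\cup\{t(a,y_0)\}$ with $(a,y_{-1})$ marked. A derivation uses finitely many copies of $\varphi$, and these can be replaced one at a time. So reversibility depends only on the class of the piece $(\varphi,YZ)$. If two nonempty prefixes of a cycle end in the same predicate and unfold to equivalent pieces, deleting the rules between them preserves this class. Hence a shortest irreversible cycle at $t$ has at most $\delta\beta$ rules.

It remains to test one cycle. View $m$ consecutive copies of $\varphi$ as a piece whose boundary is one fixed end. Its behaviour grows with $m$, and its value at $m$ determines its value at $m+1$. It is therefore constant from $m=\beta$ on. We may thus cut $\varphi^{\mathbb Z}$ after $\beta$ copies to the right of $y_0$ and $\beta$ copies to the left of $y_{-1}$, and evaluate $\Pi$ on a finite instance. □

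**Theorem 3 (Complexity of reversibility).** *Reversibility of simple triangular programs is PSPACE-complete.*

*Proof.* Write a recursive rule as $t\xrightarrow{r}t'$ if its base atom is $r(Y,Z)$, and as $t\xrightarrow{r^{-1}}t'$ if it is $r(Z,Y)$.

(*Upper bound.*) A sequence of rules unfolds to a path $\varphi$. Its *profile* is the reachability relation, in the step graph of $\varphi$, among the $2\delta$ nodes at its two ends. The profile of a concatenation is computable in polynomial time from the profiles of its parts. Reachability among the nodes at one end of $m$ consecutive copies of $\varphi$ stabilizes by $m=\delta^2+1$, by the argument of Theorem 2. So reversibility of a cycle can be decided from its profile in polynomial time. We guess an irreversible cycle rule by rule, storing only its first predicate, its current predicate and its profile. Savitch's theorem gives the bound.

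(*Lower bound.*) An *inverse automaton* is a partial deterministic automaton over $\Delta\cup\Delta^{-1}$ that has $p\xrightarrow{x}p'$ iff it has $p'\xrightarrow{x^{-1}}p$. Deciding whether given inverse automata $\mathcal A_1,\dots,\mathcal A_k$ accept a common word is PSPACE-complete (Birget et al. 2000).

As derived predicates we take their states, assumed disjoint, together with $\mathsf s$, $\mathsf f$ and $\mathsf z$. The base predicates are $\Delta\cup\{\mathsf{in},\mathsf{out}\}$. Let $x$ range over $\Delta\cup\Delta^{-1}$. The following rules are *two-way*, meaning that each is included with its reverse:

- the transitions of the automata, and $p\xrightarrow{x}\mathsf z$ whenever $x$ is undefined at the state $p$;
- $\mathsf z\xrightarrow{x}\mathsf z$ and $\mathsf f\xrightarrow{x}\mathsf f$;
- $\mathsf s\xrightarrow{\mathsf{in}}p$ for each initial state $p$;
- $p\xrightarrow{\mathsf{out}}\mathsf s$ for $p=\mathsf z$ and for each non-accepting state $p$.

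We add just two one-way rules, $\mathsf s\xrightarrow{\mathsf{in}}\mathsf f$ and $\mathsf f\xrightarrow{\mathsf{out}}\mathsf s$.

Suppose the automata accept no common word. Then every word $\mathsf{in}\,w\,\mathsf{out}$ with $w$ over $\Delta\cup\Delta^{-1}$ can be read from $\mathsf s$ to $\mathsf s$ by two-way rules, using an automaton that rejects $w$. In a cycle at a predicate other than $\mathsf f$, each excursion through $\mathsf f$ can therefore be replaced by two-way rules, so the cycle is reversible. A cycle at $\mathsf f$ either uses only two-way rules or passes through $\mathsf s$. In the second case we move forward to $\mathsf s$, go back two periods using the rotated cycle, and move forward to $\mathsf f$. So the program is reversible.

Now suppose all the automata accept $w$. Consider the cycle at $\mathsf s$ that reads $\mathsf{in}\,w\,\mathsf{out}$ through $\mathsf f$. Within one copy of $w$, call a node *on track* if it lies on the accepting run of some $\mathcal A_i$. Steps along $w$ never leave the on-track nodes, since the automata are inverse. These steps are two-way, so they never enter the on-track nodes from outside either. A path crossing this copy backwards would enter it by $\mathsf{out}^{-1}$, hence off track, and leave it by $\mathsf{in}^{-1}$, hence on track. This is impossible, so the cycle is irreversible. □

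We now turn to finite controllability. Staircases obstruct it for every program, whether MSO-definable or not. We prove a slightly stronger statement for later use.

**Lemma 3 (Necessity).** *Suppose $\Pi\cup\Gamma$ is FC for every set $\Gamma$ of base-guarded linear TGDs. Let $(J,g)$ be periodic, let $\bar a,\bar b$ be tuples of its terms, and let $\psi$ be a conjunctive query with free variables. If every $p\ge1$ has a multiple $n$ with $\Pi(J)\models\psi(\bar a,g^n\bar b)$, then $\Pi(J)\models\psi(\bar a,\bar b)$. In particular, $\Pi$ has no staircase.*

*Proof.* Choose a finite $P\subseteq J$ whose translates cover $J$. The terms of $J$ form finitely many orbits. Choose a finite set $W$ of terms that contains $\bar a$, $\bar b$, the terms of $P$ and all finite orbits, and that meets each infinite orbit in an interval $\{x,gx,\dots,g^\ell x\}$. Let $\bar w$ enumerate $W$, and let $\mathsf{win}$ be a fresh predicate. Reading terms as variables, let $\Gamma$ consist of
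$$\mathsf{win}(\bar w)\to\bigwedge P,\qquad\mathsf{win}(\bar w)\to\exists(gW\setminus W)\ \mathsf{win}(g\bar w).$$
Put $D=\{\mathsf{win}(\bar w)\}$ and $Q=\exists\bar w\,(\mathsf{win}(\bar w)\wedge\psi(\bar a,\bar b))$.

Suppose $\psi(\bar a,\bar b)$ fails in $\Pi(J)$. Then $\Pi(J)\cup\{\mathsf{win}(g^i\bar w)\mid i\in\mathbb Z\}$ is a model of $D\cup\Pi\cup\Gamma\cup\{\neg Q\}$. So there is a finite model $M$.

Iterating the second rule in $M$ gives maps $h_0,h_1,\dots$ on $W$ such that $\mathsf{win}(h_i\bar w)\in M$, and $h_{i+1}(x)=h_i(gx)$ whenever $x,gx\in W$. Two of these maps coincide. Repeating the segment between them gives a sequence $(h_i)_{i\in\mathbb Z}$ with the same properties and some period $p\ge1$.

Define $h(g^ix)=h_i(x)$ for $x\in W$. This is well defined: if $g^ix=g^jy$ with $x,y\in W$ and $i\le j$, then $y,gy,\dots,g^{j-i}y=x$ all lie in $W$, so $h_j(y)=h_i(x)$. By the first rule, $h$ maps $J$ into $M$, and hence it maps $\Pi(J)$ into $M$. Moreover $hg^p=h$. Taking a multiple $n$ of $p$ as in the hypothesis gives $M\models\psi(h\bar a,h\bar b)$. Thus $M\models Q$, a contradiction. □

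The converse takes three lemmas. We build a countermodel on which a free group acts, describe its relations by cosets, and pass to a finite quotient in which every small match lifts. Lifting is needed because the quotient must satisfy the unguarded rules as well as omit the query.

Let $A$ be a finite instance with set of terms $V$. Let $E$ be a nonempty set of partial injections of $V$, and $F$ the free group with the members of $E$ as letters. Take one copy $fA$ of $A$ for each $f\in F$, with terms $f\cdot v$, and identify
$$f\cdot v=(fe)\cdot e(v)\qquad(e\in E,\ v\in\operatorname{dom}e).$$
Call the result $T(A,E)$. The group $F$ acts on it from the left. The copies are glued by partial injections along the Cayley tree of $F$. Hence each copy is embedded, and a term shared by two copies occurs in every copy between them.

**Lemma 4 (A symmetric countermodel).** *Let $\Pi$ be MSO-definable, $\Gamma$ base-guarded and $Q$ a union of BCQs. If $D\cup\Pi\cup\Gamma\cup\{\neg Q\}$ has a model, then there are $A\supseteq D$ and $E$ such that $\Pi(T(A,E))$ satisfies $\Gamma$ and $\neg Q$.*

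*Proof.* Let $U$ be a model. For each $\sigma\in\Gamma$ take a fresh predicate $\mathsf{no}_\sigma$. Add $\mathsf{no}_\sigma(\bar c)$ to $U$ for every assignment $\bar c$ to the frontier $\bar X_\sigma$ at which the head of $\sigma$ is false. Put
$$q=Q\vee\bigvee_{\sigma\in\Gamma}\exists\,\big(\mathrm{body}(\sigma)\wedge\mathsf{no}_\sigma(\bar X_\sigma)\big).$$
Then $\Pi(U)=U\not\models q$.

Call tuples $\bar c$ and $\bar d$ *alike* if $(U,\bar c)$ and $(U,\bar d)$ are $q$-equivalent. For each $\sigma$, consider the classes of alike tuples that contain a tuple satisfying the head of $\sigma$. In each such class choose one of these tuples, with witnesses for the head. By Lemma 1 there are finitely many choices to make. Let $V$ consist of the chosen tuples, their witnesses and the terms of $D$, and let $A$ be the restriction of $U$ to $V$. Let $E$ consist of all partial injections $\bar c\mapsto\bar d$ between alike tuples over $V$, including the empty map. Write $T=T(A,E)$.

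We claim that $\Pi(T)\not\models q$. Otherwise $q$ is derived from the copies in a finite subtree. Enlarge each of them to a copy of $U$. Then $q$ is derived from a finite tree of copies of $U$ in which neighbours are glued along alike tuples. Take such a tree with the fewest copies. It has at least two, so some leaf $(U,\bar c)$ is glued to a tuple $\bar d$ of its neighbour. Replace the leaf by the equivalent piece $(U,\bar d)$, and then map it identically onto the neighbour. This is a homomorphism onto the tree without the leaf, which therefore also yields $q$. This contradicts minimality.

Now take a match of the body of some $\sigma\in\Gamma$ in $\Pi(T)$. Since $\sigma$ is base-guarded, its frontier is sent to a tuple $f\cdot\bar c$ within one copy. As $q$ is false, $\mathsf{no}_\sigma(\bar c)\notin A$. So $\bar c$ satisfies the head in $U$ and is alike to a tuple $\bar d$ chosen for $\sigma$. The map $e:\bar c\mapsto\bar d$ belongs to $E$, and $f\cdot\bar c=(fe)\cdot\bar d$. The copy $feA$ contains the required witnesses. □

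A *system* is a finite set of constraints $x^{-1}y\in L$, where $x,y$ are unknowns ranging over $F$ and $L$ is a coset. A relation on $F$ is *coset-definable* if it is a finite union of projections of solution sets of systems.

**Lemma 5 (Coset definitions).** *Let $\Pi$ be MSO-definable and without staircases, and let $T=T(A,E)$. For every predicate $t$ of arity $r\ge1$ and all $v_1,\dots,v_r\in V$, the relation*
$$R=\{(f_1,\dots,f_r)\mid t(f_1\cdot v_1,\dots,f_r\cdot v_r)\in\Pi(T)\}$$
*is coset-definable.*

*Proof.* The relation $R$ is invariant under simultaneous left multiplication. Equivalence of pieces will mean $q_t$-equivalence.

*Step 1: for any division of the coordinates and any $g\in F$, if $(\bar x,g^n\bar y)\in R$ for all $n\ge1$, then $(\bar x,\bar y)\in R$.*

Take a finite subtree of the Cayley tree containing $1$, $g$, $\bar x$ and $\bar y$. The union $\Theta$ of its translates by powers of $g$ is a subtree with finitely many $g$-orbits. The rest of the Cayley tree consists of branches, each a translate of one of the $2|E|$ branches at $1$. The copies in a branch attached at $z\in\Theta$ form a piece with boundary $z\cdot V$. By Lemma 1 there is a single depth $d$ such that each of these pieces is equivalent to its truncation at depth $d$.

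Let $J$ be the union of the copies within distance $d$ of $\Theta$. Then $(J,g)$ is periodic. Consider a $t$-atom of $\Pi(T)$ whose terms lie in copies indexed by $\Theta$, and mark its terms. A derivation of $q_t$ uses finitely many branches, which we truncate one at a time. So the atom belongs to $\Pi(J)$. Step 1 follows, since $(J,g)$ carries no staircase.

*Step 2: $R$ is described by trees with rational edge labels.*

Let $\bar v$ enumerate $V$. For a nonempty reduced word $w$, remove the vertices $1$ and $w$ from the Cayley tree. Let $S_w$ be the union of the copies in the component between them, which is empty if $|w|=1$. Give $S_w$ the boundary $(1\cdot\bar v,\,w\cdot\bar v)$. Write $w\approx w'$ if the two words have the same first letter and the same last letter, and $S_w$ and $S_{w'}$ are equivalent. This relation has finite index.

Suppose $we$ is reduced, where $e\in E\cup E^{-1}$. Then $S_{we}$ arises from $S_w$ by attaching the copy $wA$ and the side branches at $w$, and moving the second half of the boundary across $e$. This operation depends only on $e$ and the last letter of $w$. Hence $w\approx w'$ implies $we\approx w'e$, and the $\approx$-classes are regular languages.

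A tuple $\bar f$ spans a finite subtree of the Cayley tree. Suppress its vertices of degree two other than the $f_i$. This leaves a tree $\tau$ with at most $2r$ vertices, including distinguished vertices $p_1,\dots,p_r$ that correspond to $f_1,\dots,f_r$. Its edges, oriented arbitrarily, are labelled by nonempty reduced words.

Mark $(f_1\cdot v_1,\dots,f_r\cdot v_r)$ in $T$, and consider an edge labelled $w$. Removing the corresponding translate of $S_w$ leaves two sides. Up to translation, these depend on $w$ only through its first and last letters. They overlap as the equality pattern of $S_w$ prescribes. So replacing $w$ by any $w'\approx w$ merely replaces $S_w$ by $S_{w'}$, and preserves membership in $R$.

It follows that $R$ is a finite union of sets of the form
$$\big\{(f_{p_1},\dots,f_{p_r})\ \big|\ f_p^{-1}f_{p'}\in L_{pp'}\text{ for every edge }(p,p')\text{ of }\tau\big\},\tag{1}$$
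where $(f_p)$ ranges over the labellings of the vertices of $\tau$ by elements of $F$, and each $L_{pp'}$ is rational.

*Step 3: the rational sets can be replaced by finite unions of products of cosets.*

We use the closure computation of Pin and Reutenauer (1991). Call $O\subseteq F$ *closed* if, for all $u,v,z\in F$,
$$uv^nz\in O\text{ for all }n\ge1\quad\Longrightarrow\quad uz\in O.$$
Intersections and left and right translates of closed sets are closed. So every set $L$ has a least closed superset $\mathrm{cl}(L)$. Translating on one side and then on the other gives $\mathrm{cl}(L)\,\mathrm{cl}(L')\subseteq\mathrm{cl}(LL')$. In particular, $\mathrm{cl}(L^*)$ is a monoid. If it contains $v$, it contains $v^nv^{-1}$ for all $n\ge1$, and hence $v^{-1}$. It therefore contains the subgroup $\langle L\rangle$. For rational $L$ this subgroup is rational, and so it is finitely generated.

Given a rational expression for $L$, replace each outermost star by the subgroup generated by its argument. The resulting set $\widetilde L$ is a finite union of products of cosets, and by the above $L\subseteq\widetilde L\subseteq\mathrm{cl}(L)$.

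Now fix an edge $(p,p')$ of $\tau$, and label all other edges by arbitrary elements of $F$. Let $O$ be the set of labels for $(p,p')$ that give tuples in $R$. Normalize by $f_p=1$. Suppose the label $uz$ gives the tuple $(\bar x,\bar y)$, where $\bar y$ lists the coordinates on the side of $p'$. Then $uv^nz$ gives $(\bar x,g^n\bar y)$ with $g=uvu^{-1}$. By Step 1, $O$ is closed.

We may therefore enlarge the sets $L_{pp'}$ in (1) to $\widetilde L_{pp'}$, one edge at a time, without leaving $R$. Distributing the unions and introducing unknowns between the factors of each product gives the required systems. □

The last lemma is a consequence of Theorem 1. Its chordality argument comes from Otto (2012), and related strengthenings of Ash's theorem are proved by Auinger, Bitterlich, and Otto (2025).

**Lemma 6 (Lifting).** *For every finite set $\mathcal L$ of cosets and every $n\ge1$, there is a subgroup $K$ of finite index in $F$ with the following property. Take a system over $\mathcal L$ with at most $n$ unknowns and at most $n$ constraints. Suppose the classes $c_x\in K\backslash F$ satisfy $c_y\in\{c_x\ell\mid\ell\in L\}$ for each constraint $x^{-1}y\in L$. Then the system has a solution $(f_x)$ in $F$ with $Kf_x=c_x$ for all $x$.*

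*Proof.* Represent each $L\in\mathcal L$ by the walks from $o_L$ to $o'_L$ in a finite graph $G_L$, as in Section 2.3. Extend the action of each letter to a permutation of the vertices of the disjoint union of these graphs. Let $B$ be the $E$-labelled Cayley graph of the resulting finite group. Let $C\to B$ be a covering given by Theorem 1 for $N=2n+1$. The group $F$ acts transitively on the vertices of $C$ from the right. We identify these vertices with $K\backslash F$, where $K$ is a vertex stabilizer.

Consider a constraint $x^{-1}y\in L$, and let $b,b'$ be the images of $c_x,c_y$ in $B$. The connected component of $(b,o_L)$ in the labelled product $B\times G_L$ projects injectively to $B$. Indeed, the endpoint in $B$ of a walk from $b$ determines the permutation induced by its label, and hence its endpoint in $G_L$. Let $\alpha$ be the edge set of the image of this component.

Since $c_y=c_x\ell$ for some $\ell\in L$, the component contains $(b',o'_L)$, and $c_y\in[c_x]_\alpha$. By injectivity, every $\alpha$-walk from $b$ to $b'$ comes from a walk from $o_L$ to $o'_L$. Hence
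$$\text{every }\alpha\text{-walk from }c_x\text{ to }c_y\text{ has its label in }L.\tag{2}$$

Let $\mathcal S$ be the indexed family consisting of this component $[c_x]_\alpha$ for each constraint, and the singleton $\{c_x\}=[c_x]_\emptyset$ for each unknown. The absence of short coset cycles has three consequences.

(a) We have $[v]_\alpha\cap[v]_{\alpha'}=[v]_{\alpha\cap\alpha'}$, since any further vertex in the intersection would give a coset cycle of length $2$.

(b) Pairwise intersecting components have a common vertex. If three of them, $S_0,S_1,S_2$, did not, then vertices $v_i\in S_{i-1}\cap S_i$ would give a coset cycle of length $3$. For larger families, use (a) to replace two members by their intersection, and argue by induction.

(c) The intersection graph of $\mathcal S$ is chordal. On an induced cycle $S_0,\dots,S_{m-1}$ with $4\le m\le2n$, vertices $v_i\in S_{i-1}\cap S_i$ would again give a coset cycle.

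By (c), the maximal cliques of this graph can be arranged in a tree so that those containing any given member form a subtree (Gavril 1974). By (b), choose for each maximal clique $\kappa$ a vertex $v_\kappa$ common to its members. For adjacent cliques $\kappa,\kappa'$, choose a walk from $v_\kappa$ to $v_{\kappa'}$ that is an $\alpha$-walk for the edge set $\alpha$ of every shared member. Such a walk exists by (a), or by connectedness if no member is shared. Since the cliques form a tree, we can choose $f_\kappa\in F$ with $Kf_\kappa=v_\kappa$ so that each $f_\kappa^{-1}f_{\kappa'}$ is the label of the chosen walk.

The cliques containing the singleton of an unknown $x$ are joined by empty walks. So they share one value $f_x$, and $Kf_x=c_x$. Consider a constraint $x^{-1}y\in L$ with component $S$. Some maximal clique contains $S$ and the singleton of $x$, and some contains $S$ and the singleton of $y$. Every clique between these two contains $S$. By (2), $f_x^{-1}f_y\in L$. □

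**Theorem 4 (Characterization of FC-preserving programs).** *For an MSO-definable program $\Pi$, the following are equivalent:*

1. *$\Pi$ is FC-preserving;*
2. *$\Pi\cup\Gamma$ is FC for every set $\Gamma$ of base-guarded linear TGDs;*
3. *$\Pi$ has no staircase.*

*When they hold, finite controllability in (1) extends to unions of BCQs.*

*Proof.* Clearly (1) implies (2), and (2) implies (3) by Lemma 3.

Assume (3). Let $\Gamma$ be base-guarded and $Q$ a union of BCQs such that $D\cup\Pi\cup\Gamma\cup\{\neg Q\}$ has a model. Take $T=T(A,E)$ from Lemma 4. Fix coset definitions as in Lemma 5 for all predicates and all tuples over $V$.

Equality of terms has a similar description. We have $f\cdot v=f'\cdot v'$ iff $f^{-1}f'\in L_{v,v'}$, where $L_{v,v'}$ consists of the group elements read along walks from $v$ to $v'$ in the finite graph of the partial injections $E$. This set is empty or a coset.

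For a subgroup $K$ of finite index, let $M$ be the image of $\Pi(T)$ obtained by identifying terms in the same $K$-orbit. It has at most $[F:K]\,|V|$ terms. We choose $K$ so that every match in $M$ of a rule body of $\Pi\cup\Gamma$, or of a disjunct of $Q$, is the image of a match in $\Pi(T)$.

Consider such a match. Nullary atoms are the same in $M$ and $\Pi(T)$. For each other atom, choose a preimage $t(f_1\cdot v_1,\dots,f_r\cdot v_r)\in\Pi(T)$. Take a system from its coset definition, with a solution extending $\bar f$. Use disjoint unknowns for different atoms.

Suppose two argument positions hold the same variable, with chosen preimages $f\cdot v$ and $f'\cdot v'$. Then $f\cdot v=(kf')\cdot v'$ for some $k\in K$, so $Kf'=Kf\ell$ for some $\ell\in L_{v,v'}$. Add the constraint with coset $L_{v,v'}$ between the two corresponding unknowns.

The classes modulo $K$ of all the chosen values satisfy the combined system in the sense of Lemma 6. The size of this system is bounded, and its cosets come from a finite list, both independently of $K$ and of the match. Let $K$ be given by Lemma 6 for this bound and this list. The lifted solution yields atoms of $\Pi(T)$ that agree on shared variables and project to the original match.

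It follows that $M\not\models Q$. Moreover $M\models\Pi\cup\Gamma$: lift a match of a body, satisfy the head in $\Pi(T)$, and project back. Finally, $D$ maps homomorphically to $M$. This proves (1). □

**Example 4.** By Lemma 2 the empty program is FC-preserving, which recovers FC for frontier-guarded TGDs. For a nonlinear example, consider
$$\mathsf t(X,Y)\wedge\mathsf t(W,Y)\wedge\mathsf t(W,Z)\to\mathsf t(X,Z).$$
This rule computes connectivity in the bipartite graph of $\mathsf t$, so it is MSO-definable. Suppose $\mathsf t(a,gb)$ and $\mathsf t(a,g^2b)$ hold in $\Pi(J)$. Then $\mathsf t(g^{-1}a,b)$ and $\mathsf t(g^{-1}a,gb)$ hold too, and the rule gives $\mathsf t(a,b)$. So there is no staircase, and the rule is FC-preserving.

For triangular programs, only the staircases that come from cycles of rules need to be considered.

**Theorem 5 (FC-preserving triangles).** *A triangular program is FC-preserving if and only if it is reversible. Hence FC-preservation is decidable for triangular programs, and PSPACE-complete for simple ones.*

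*Proof.* ($\Rightarrow$) Take an irreversible cycle at $t$. Let $J=\varphi^{\mathbb Z}\cup\{t(a_i,y_i)\mid i\in\mathbb Z\}$, with fresh terms $a_i$, and let $g$ be the shift. The only start node for $a_0$ at the rank of $t$ is $(t,y_0)$. So $t(a_0,g^ny_{-1})$ belongs to $\Pi(J)$ for all $n\ge1$, but not for $n=0$. This is a staircase.

($\Leftarrow$) We use induction on the highest rank, starting from the empty program. Let $\Pi'$ consist of the rules whose heads have lower rank. It is reversible, and hence FC-preserving. So no staircase of $\Pi$ has a predicate of lower rank.

Let $t$ have the highest rank, let $(J,g)$ be periodic, and suppose $t(a,g^nb)\in\Pi(J)$ for all $n\ge1$. By Theorem 4 it suffices to derive $t(a,b)$. Indeed, moving the first argument is the same case with $g^{-1}$ in place of $g$, and moving both arguments or neither gives no staircase.

The automorphism $g$ acts on the step graph of $J$ with finitely many orbits of nodes, say $\nu$. Suppose a node $x=(s,y)$ of highest rank reaches $g^dx\ne x$. The path is an instance of a cycle at $s$. Its translates by powers of $g^d$ give a homomorphism $\varphi^{\mathbb Z}\to\Pi'(J)$ that sends $y_i$ to $g^{di}y$. By reversibility, $x$ reaches $g^{-d}x$. Thus $x$ reaches $g^{md}x$ for every $m\in\mathbb Z$. This conclusion also holds, trivially, if $g^dx=x$.

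Call $x$ *recurrent* if it reaches $g^dx$ for some $d\ne0$, possibly by the empty path. Choose one such $d$ for each recurrent orbit, and let $P$ be a positive common multiple of these numbers. For each positive multiple $n$ of $P$, take a shortest path from a start node for $a$ to $(t,g^nb)$.

If one of these paths contains a recurrent node $x$, then $x$ reaches $g^{-n}x$, which in turn reaches $(t,b)$. In this case we are done.

Otherwise no such path visits an orbit twice, so each has fewer than $\nu$ edges. Unfolding the path together with its start gives a conjunctive query $\psi$ such that $\Pi'(J)\models\psi(a,g^nb)$ and $\Pi$ entails $\psi(X,Z)\to t(X,Z)$. Only finitely many queries arise in this way. So one of them works for $n=p!$ for infinitely many $p$. Lemma 3, applied to $\Pi'$, gives $\Pi'(J)\models\psi(a,b)$. Hence $t(a,b)\in\Pi(J)$.

The remaining claims follow from Theorems 2 and 3. □

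Together with Example 3, this proves the assertions of Example 1. Finally, Theorem 4 does not extend to all programs.

**Theorem 6 (Definability is needed).** *Some program has no staircase but is not FC-preserving.*

*Proof.* We add symmetry and transitivity to the example of Ostropolski-Nalewaja and Thomazo (2026). Let $\Pi$ make $\mathsf s$ symmetric and transitive, and let it also contain
$$\mathsf s(Y,Y')\wedge\mathsf e(X,Y)\wedge\mathsf e(X',Y')\to\mathsf s(X,X').$$
On a periodic instance, $\mathsf s(a,gb)$ and $\mathsf s(a,g^2b)$ give $\mathsf s(gb,g^2b)$, hence $\mathsf s(b,gb)$, and hence $\mathsf s(a,b)$. So $\Pi$ has no staircase.

Let $\Gamma$ consist of $\mathsf e(X,Y)\to\exists Z\,\mathsf e(Y,Z)\wedge\mathsf s(Y,Y)$. Take
$$D=\{\mathsf r(a),\mathsf e(a,b)\},\qquad Q=\exists XYZ\ \mathsf r(X)\wedge\mathsf s(X,Y)\wedge\mathsf e(Z,Y).$$
An infinite $\mathsf e$-path from $a$, with $\mathsf s$ the identity, is a countermodel. In a finite model there is an $\mathsf e$-walk $a=m_0,m_1,\dots$ with $m_i=m_j$ for some $i<j$. Then $\mathsf s(m_i,m_j)$ holds, and $\Pi$ gives $\mathsf s(m_0,m_{j-i})$. So every finite model satisfies $Q$. □

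## 5 Concluding Remarks

An unguarded recursive triangle need not obstruct finite controllability. For constant-free MSO-definable programs combined with base-guarded TGDs, the only obstruction is a staircase (Theorem 4). For triangular programs, a staircase exists exactly when some cycle of rules cannot be run backwards (Theorem 5).

The characterization concerns all base-guarded extensions of a program at once. A program with a staircase may still be FC together with a particular set of TGDs, and we do not decide when this happens. We also leave open whether the existence of a staircase is decidable for all MSO-definable programs, given their defining formulas, and how large the finite countermodels must be.

## References

Amarilli, A.; Benedikt, M.; Bourhis, P.; and Vanden Boom, M. 2018. Query answering with transitive and linear-ordered data. *J. Artif. Intell. Res.* 63.

Amendola, G.; Leone, N.; and Manna, M. 2017. Finite model reasoning over existential rules. *Theory Pract. Log. Program.* 17.

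Anisimov, A. V., and Seifert, F. D. 1975. Zur algebraischen Charakteristik der durch kontext-freie Sprachen definierten Gruppen. *Elektron. Informationsverarb. Kybernet.* 11.

Asuncion, V., and Zhang, Y. 2018. A new finitely controllable class of tuple generating dependencies: The triangularly-guarded class. arXiv:1805.09157.

Auinger, K.; Bitterlich, J.; and Otto, M. 2025. Finite approximation of free groups II: The theorems of Ash, Herwig–Lascar and Ribes–Zalesskii, revisited and strengthened. arXiv:2507.11685.

Bárány, V.; Gottlob, G.; and Otto, M. 2014. Querying the guarded fragment. *Log. Methods Comput. Sci.* 10(2).

Bárány, V.; ten Cate, B.; and Segoufin, L. 2015. Guarded negation. *J. ACM* 62(3).

Beeri, C., and Vardi, M. Y. 1981. The implication problem for data dependencies. In *ICALP*.

Birget, J.-C.; Margolis, S.; Meakin, J.; and Weil, P. 2000. PSPACE-complete problems for subgroups of free groups and inverse finite automata. *Theor. Comput. Sci.* 242.

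Cosmadakis, S. S.; Kanellakis, P. C.; and Vardi, M. Y. 1990. Polynomial-time implication problems for unary inclusion dependencies. *J. ACM* 37(1).

Courcelle, B. 1990. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. *Inf. Comput.* 85.

Danielski, D., and Kieroński, E. 2018. Unary negation fragment with equivalence relations has the finite model property. In *LICS*.

Figueira, D.; Figueira, S.; and Pin Baque, E. 2020. Finite controllability for ontology-mediated query answering of CRPQ. In *KR*.

Gavril, F. 1974. The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Combin. Theory Ser. B* 16.

Gogacz, T., and Marcinkowski, J. 2017. Converging to the chase: A tool for finite controllability. *J. Comput. Syst. Sci.* 83(1).

Herwig, B., and Lascar, D. 2000. Extending partial automorphisms and the profinite topology on free groups. *Trans. Amer. Math. Soc.* 352.

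Ostropolski-Nalewaja, P., and Thomazo, M. 2026. Bounded treewidth rulesets are not finitely controllable. arXiv:2611.27461.

Otto, M. 2012. Highly acyclic groups, hypergraph covers, and the guarded fragment. *J. ACM* 59(1).

Otto, M. 2020. Acyclicity in finite groups and groupoids. arXiv:1806.08664.

Pin, J.-É., and Reutenauer, C. 1991. A conjecture on the Hall topology for the free group. *Bull. London Math. Soc.* 23.

Ribes, L., and Zalesskii, P. A. 1993. On the profinite topology on a free group. *Bull. London Math. Soc.* 25.

Rosati, R. 2011. On the finite controllability of conjunctive query answering in databases under open-world assumption. *J. Comput. Syst. Sci.* 77(3).

Rudolph, S., and Krötzsch, M. 2013. Flag & check: Data access with monadically defined queries. In *PODS*.

Stallings, J. R. 1983. Topology of finite graphs. *Invent. Math.* 71.
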